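# The BFGS Algorithm with Short Steps: a Sharp Threshold for the Generalized Wolfe Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized Wolfe linesearch of Liu, Han and Xu, with exponent $p\in(0,1)$, accepts steps much shorter than Wolfe steps. We ask whether the BFGS matrices still learn the Hessian from such steps. Let the objective be uniformly convex with a $\beta$-Hölder Hessian. For $\beta>1/2$ we prove that the Armijo condition alone keeps the matrices and their inverses bounded, the path length finite, and the relative secant residuals square summable, with bounds independent of the steplengths. With the generalized Wolfe linesearch the same holds whenever $p<2\beta$. These exponents are sharp. For every $p\in(0,1)$, every dimension $n\ge2$ and every Armijo constant below $1/2$, we construct a run with $\beta=p/2$ on which the matrices are unbounded and the Dennis–Moré condition fails. If the Hessian is assumed Lipschitz only at the minimizer, the threshold is $p=2/3$. This corrects a theorem of Liu, Han and Xu.

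**Keywords** BFGS method, generalized Wolfe linesearch, Dennis–Moré condition, Hölder continuity, Young's inequality.

**Classification** AMS(2020) 90C53, 90C30, 65K05

## 1. Introduction

Consider the problem $\min f(x)$, where $f\in C^2(R^n)$ has gradient $g$, Hessian $G$ and minimizer $x^*$. Given $x_0$ and a symmetric positive definite $B_0$, the BFGS algorithm sets $d_k=-B_k^{-1}g_k$, $x_{k+1}=x_k+\lambda_kd_k$ and

$$B_{k+1}=B_k-\frac{B_kS_kS_k^TB_k}{S_k^TB_kS_k}+\frac{y_ky_k^T}{y_k^TS_k},\tag{1}$$

where $g_k=g(x_k)$, $S_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Liu, Han and Xu [1] extended Powell's convergence theorem [2] to the **GW linesearch**, which accepts any $\lambda_k>0$ with

$$f(x_{k+1})\le f(x_k)+\varepsilon_1g_k^TS_k,\tag{2}$$

$$g_{k+1}^Td_k\ge\max\{\varepsilon_2,\,1-\|S_k\|^p\}\,g_k^Td_k.\tag{3}$$

Here $p<1$, and we allow any $\varepsilon_1,\varepsilon_2\in(0,1)$. For $p\le0$, (3) is the Wolfe condition as soon as $\|S_k\|\le1$, so we take $0<p<1$ throughout. The steplengths may then tend to zero, and the convergence may be sublinear. Our question is whether the matrices nevertheless remain bounded and satisfy the Dennis–Moré condition [3]

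$$\lim_{k\to\infty}\frac{\|(B_k-G(x^*))S_k\|}{\|S_k\|}=0.\tag{4}$$

The usual proof of (4) first obtains linear convergence and then sums the deviations of the Hessian from $G(x^*)$. This is done in [2,5], and the recent global analyses [6,7,8] also use step rules that give a linear rate. It is enough to sum the squares of the deviations, as in [9]. For the GW linesearch, however, even this argument stops at $p<2/3$ when the Hessian is Lipschitz, and it gives nothing when only (2) is imposed. Guo and Lewis [10] studied the related situation in which $B_k$ is updated repeatedly at one point.

We answer the question for uniformly convex $f$. Suppose that $G$ is Hölder with exponent $\beta$ on the level set and with exponent $\alpha$ at $x^*$. For $n\ge2$ and $\varepsilon_1<1/2$, we show that (4) is guaranteed if and only if

$$p<\max\Big\{2\beta,\ \frac{2\alpha}{1+2\alpha}\Big\}.\tag{5}$$

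The second number comes from the known argument. The new results are the bound $2\beta$ and the sharpness of both numbers. When $\beta>1/2$, our bounds on the matrices need no curvature condition and no lower bound on the steps. In that case an infinite run satisfying (2) converges to $x^*$ exactly when $\sum\lambda_k=\infty$. It also follows that Theorems 3 and 4 of [1], stated there for all $p<1$, hold only for $p<1/2$ and $p<2/3$ respectively.

We compare $B_k$ with the current mean Hessian, as Rodomanov and Nesterov [11] do in their local analysis of unit steps. Our potential is the symmetric log-determinant divergence studied in [12]. The main new step is Lemma 6, which bounds the quadratic variation of a resolvent of $B_k$ without any bound on its condition number. Young's inequality [13] then controls the effect of the moving Hessian. The example in Section 4 realizes a prescribed run by local corrections of a quadratic, a device used in [14] for the DFP method.

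## 2. Some Lemmas

In Sections 2 and 3 we always assume:

**(H)** $f\in C^2(R^n)$ is convex, and $mI\preceq G(x)\preceq MI$ on $L_0=\{x: f(x)\le f(x_0)\}$, where $m>0$.

Then $L_0$ is compact and convex. With $\Delta_k=f(x_k)-f(x^*)$,

$$\frac m2\|x_k-x^*\|^2\le\Delta_k\le\frac1{2m}\|g_k\|^2.\tag{6}$$

An *Armijo run* is an infinite BFGS sequence with $g_k\ne0$, $\lambda_k>0$ and (2) for all $k$. A *GW run* satisfies (3) as well. Unless stated otherwise, the lemmas concern an arbitrary Armijo run. The positive constants $c,C$ may depend on $n,f,x_0,B_0$ and the fixed parameters and exponents, but never on the indices or the steplengths. For $A\succeq0$ we write $\|v\|_A=(v^TAv)^{1/2}$.

Put

$$G_k=\int_0^1G(x_k+tS_k)\,dt,\qquad \tau_k=\frac{y_k^TS_k}{-g_k^TS_k}.$$

Then $y_k=G_kS_k$, and (3) says that $\tau_k\ge\min\{1-\varepsilon_2,\|S_k\|^p\}$.

**Lemma 1** *We have $\|S_k\|^2\le C\tau_k(\Delta_k-\Delta_{k+1})$ and $\tau_k\le C$. Moreover, $\tau_k\le2-\varepsilon_1$ for all but at most $C$ indices.*

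**Proof** By (2), $m\|S_k\|^2\le y_k^TS_k\le\tau_k(\Delta_k-\Delta_{k+1})/\varepsilon_1$. By (2) and Taylor's formula, there is a point $\bar x$ between $x_k$ and $x_{k+1}$ such that

$$\tau_k\le2(1-\varepsilon_1)\frac{S_k^TG_kS_k}{S_k^TG(\bar x)S_k}.$$

Hence $\tau_k\le2M/m$ and $\sum\|S_k\|^2\le C$. Since $G$ is uniformly continuous on $L_0$, the inequality $\tau_k>2-\varepsilon_1$ forces $\|S_k\|\ge c$. This happens at most $C$ times. ∎

**Lemma 2** *For a GW run, $\Delta_k\le Ck^{-2(1-p)/p}$ for all $k\ge1$.*

**Proof** We have $y_j^TS_j\ge m\|S_j\|^2$ and $\|y_j\|^2\le My_j^TS_j$. Under these two inequalities, Theorem 2.1 of [5] gives $c>0$, depending only on $m,M,B_0$, such that

$$-g_j^TS_j\ge c\|g_j\|\|S_j\|$$

for at least half of the indices $j<k$, for every $k$. At such an index, (3) and the boundedness of $S_j$ give $c\|S_j\|^p\le\tau_j\le C\|S_j\|/\|g_j\|$. Thus $\|S_j\|\ge c\|g_j\|^{1/(1-p)}$. By (2) and (6),

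$$\Delta_j-\Delta_{j+1}\ge c\Delta_j^{1+\gamma},\qquad\gamma=\frac p{2(1-p)}.$$

Therefore $\Delta_{j+1}^{-\gamma}-\Delta_j^{-\gamma}\ge c$ at these indices. Since $\Delta_j$ decreases, $\Delta_k^{-\gamma}\ge ck$. ∎

We now write

$$u_k=\frac{d_k}{\|d_k\|},\quad b_k=B_ku_k,\quad z_k=G_ku_k,\quad\kappa_k=z_k^Tu_k\in[m,M].$$

The vector $b_k$ is a multiple of $g_k$. Formula (1) becomes

$$B_k=K_k+\frac{b_kb_k^T}{b_k^Tu_k},\qquad B_{k+1}=K_k+\frac{z_kz_k^T}{\kappa_k},\tag{7}$$

where $K_k\succeq0$ and $K_ku_k=0$. We measure the secant residual in a weak norm:

$$R_k=(I+K_k)^{-1},\qquad\delta_k=\min\{1,\|b_k-z_k\|_{R_k}\}.$$

For positive definite $A,B$ let

$$F(A,B)=2\ln\det\frac{A+B}2-\ln\det A-\ln\det B.$$

This is the sum of $\ln\big((1+t)^2/(4t)\big)$ over the eigenvalues $t$ of $A^{-1}B$. So $F\ge0$, and an upper bound on $F(G_k,B_k)$ bounds both $B_k$ and $B_k^{-1}$. The index $k$ is dropped when only one step is involved.

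**Lemma 3** $F(G_k,B_{k+1})\le F(G_k,B_k)-c\delta_k^2$.

**Proof** Let $Q=(G_k+K)^{-1}$, so that $Qz=u$ and $Q\succeq cR$. Put

$$\rho=b^Tu/\kappa,\qquad w=b-\rho z,\qquad\sigma=w^TQw/\kappa.$$

Then $w^TQz=w^Tu=0$, and (7) gives

$$\det(G_k+B_k)=(1+\rho+\sigma/\rho)\det(G_k+K),\qquad\det(G_k+B_{k+1})=2\det(G_k+K).$$

The determinant formula for (1) reads $\det B_{k+1}=\rho^{-1}\det B_k$. Define $t\ge0$ by

$$t^2=(\rho-1)^2+\sigma=\|b-z\|_Q^2/\kappa.$$

Then $t\ge c\delta$ and $\rho\le1+t$. Hence

$$F(G_k,B_k)-F(G_k,B_{k+1})=\ln\frac{(1+\rho+\sigma/\rho)^2}{4\rho}\ge\ln\Big(1+\frac{t^2}{4(1+t)}\Big)\ge c\delta^2.\qquad∎$$

**Lemma 4** *For every $J\ge1$,*

$$\sum_{k<J}\tau_k\le C\Big(1+\sum_{k<J}\delta_k^2+\ln\frac{\Delta_0}{\Delta_J}\Big).$$

**Proof** Keep $\rho,w$ from the last proof, and put $\nu=\|w\|_R/\|b\|_R$. We first show that $\nu\le C\delta$. Since $Ru=u$, every vector $v$ satisfies $|v^Tu|\le\|v\|_R\le\|v\|$. Thus $\rho\kappa\le\|b\|_R$, and always $\nu\le1+M/m$. If $\delta\le\frac12\min\{1,m\}$, then $|\rho-1|\kappa\le\delta$, so $\|b\|_R\ge m/2$ and $\|w\|_R\le C\delta$. These two cases prove the claim.

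Now let

$$W_k=\det(I+B_k)\;g_k^T(I+B_k)^{-1}g_k.$$

All eigenvalues of $I+B_k$ exceed $1$, so $W_k\ge\|g_k\|^2\ge2m\Delta_k$. By (7) and the Sherman–Morrison formula,

$$W_k=\det(I+K)\,\|g_k\|_R^2,$$

$$W_{k+1}=\det(I+K)\Big[\|g_{k+1}\|_R^2+\frac{\|z\|_R^2\|g_{k+1}\|_R^2-(z^TRg_{k+1})^2}\kappa\Big].$$

Since $\lambda=\tau\rho$, the vectors $g_k$ and $g_{k+1}$ are $-\|S\|/\lambda$ times $b$ and

$$b-\tau\rho z=(1-\tau)b+\tau w=w+(1-\tau)\rho z,$$

respectively. The numerator in the bracket is a Gram determinant, so adding a multiple of $z$ to $g_{k+1}$ does not change it. Therefore

$$\frac{W_{k+1}}{W_k}\le(|1-\tau|+\tau\nu)^2+C\nu^2\le1-\tau(2-\tau)+C\tau\delta+C\delta^2.$$

If $\tau_k\le2-\varepsilon_1$, it follows that

$$\ln W_{k+1}-\ln W_k\le-\tfrac12\varepsilon_1\tau_k+C\delta_k^2.$$

At the exceptional indices of Lemma 1 this holds with an extra constant on the right. Summation completes the proof. ∎

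For $X\succ0$ and $g\ne0$ define

$$v(X,g)=\frac{Xg}{g^TXg},\qquad N(X,g)=X-\frac{Xgg^TX}{g^TXg}.$$

The vector $v(X,g)$ minimizes $\|v\|_{X^{-1}}$ subject to $g^Tv=1$.

**Lemma 5** *Let $X,X'\succ0$. Let $v,N$ correspond to $(X,g)$, and $v',N'$ to $(X',g)$.*

*(i) For invertible $P$, $N(PXP^T,g)=PN(X,P^Tg)P^T$ and $v(PXP^T,g)=Pv(X,P^Tg)$.*

*(ii) If $e^{-t}X\preceq X'\preceq e^tX$ with $0\le t\le1$, then $e^{-t}N\preceq N'\preceq e^tN$ and $\|v'-v\|_{X^{-1}}\le Ct\|v\|_{X^{-1}}$.*

*(iii) If $X'^{-1}=X^{-1}+zz^T/\kappa-tgg^T$ with $\kappa>0$, then*

$$N'=N-\frac{Nzz^TN}{\kappa+z^TNz},\qquad v'=v-\frac{z^Tv}{\kappa+z^TNz}Nz.$$

**Proof** Part (i) follows by substitution. The first assertion of (ii) follows from $a^TNa=\min_s\|a-sg\|_X^2$. The second is immediate for $X=I$, and (i) reduces it to that case.

For (iii), let the columns of $Y$ be a basis of $g^\perp$. Then $N=Y(Y^TX^{-1}Y)^{-1}Y^T$, and the Sherman–Morrison formula gives $N'$. Minimization over $v+g^\perp$ gives $v'=v-N'X'^{-1}v=v-(z^Tv/\kappa)N'z$, which is the stated formula. ∎

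For $i\le j$ put

$$Z_k=(G_k+B_k)^{-1},\qquad\Omega(i,j)=\sum_{k=i}^j(\delta_k^2+\tau_k).$$

The next lemma bounds the displacement of $Z_k$ over any number of steps in terms of the *squares* of the residuals. It depends on the fact that $b_k$ is parallel to $g_k$.

**Lemma 6** *For all $i<j$,*

$$\|Z_j-Z_i\|\le C\Big(\sqrt{\Omega(i,j)}+\max_{i\le k\le j}\|G_k-G_i\|\Big).$$

**Proof** Make the linear change of variables that turns $G_i$ into $I$. It preserves (1) and $\tau_k$. It changes $\delta_k$ and the norms in the statement by bounded factors, because $c(I+K_k)\preceq G_i+K_k\preceq C(I+K_k)$. So we assume $G_i=I$.

Write $\Omega=\Omega(i,j)$ and $\eta=\max_{i\le k\le j}\|G_k-I\|$. Since $\|Z_k\|\le C$, we may also assume that $\eta+\sqrt\Omega$ is less than a small constant. Let

$$X_k=(I+B_k)^{-1},\qquad N_k=N(X_k,g_k),\qquad v_k=v(X_k,g_k).$$

Then $0\preceq N_k\preceq X_k\preceq R_k\preceq I$ and $\|Z_k-X_k\|\le C\eta$. It suffices to estimate $X_j-X_i$.

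*(a) One index.* Let $r=z-b$ and $E=G_k-I$, so that $\|Xr\|\le\|r\|_X\le\delta$. From $X(u+b)=u$ we get

$$2Xb=u-Xr+XEu=z-Xr-(I-X)Eu.\tag{8}$$

Hence $2Xb=u+O(\delta+\eta)$. Since $\|b\|_X\le\|z\|+\delta$, we also have

$$b^TXb=z^TXb-r^TXb=\tfrac12+O(\delta+\eta).$$

As $v_k$ is a multiple of $Xb$, it follows that

$$X_k=N_k+\frac{v_kv_k^T}{2\|v_k\|^2}+O(\delta_k+\eta),\qquad\|v_k\|_{X_k^{-1}}\le C\|v_k\|.\tag{9}$$

Next, $Nb=0$ gives $\|z\|_N=\|r\|_N$. Together with the last expression in (8), this shows that there is a vector $e_k$ with

$$\|z_k\|_{N_k}\le\delta_k,\qquad\|v_k-e_k\|_{N_k}\le C\delta_k\|v_k\|,\qquad\|e_k\|\le C\eta\|v_k\|.\tag{10}$$

*(b) One step.* Let $N'=N(X_{k+1},g_k)$ and $v'=v(X_{k+1},g_k)$. By Lemma 5(iii) and (10),

$$e^{-C\delta_k^2}N_k\preceq N'\preceq N_k,\qquad v'=v_k-t_kN_kz_k,\qquad|t_k|\le C\|v_k\|.$$

The minimizing property of $v'$, with (7) and (9), gives $\|v'\|_{X_{k+1}^{-1}}\le\|v_k\|_{X_{k+1}^{-1}}\le C\|v_k\|$.

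To account for the change of gradient, put $\Pi_k=I-\tau_ku_kz_k^T/\kappa_k$. Then $\Pi_k^Tg_k=g_{k+1}$. Since $\|u_k\|^2_{X_{k+1}^{-1}}=1+\kappa_k$ and $\|z_k\|_{X_{k+1}}\le C$,

$$\|X_{k+1}^{-1/2}(\Pi_k-I)X_{k+1}^{1/2}\|\le C\tau_k.$$

So $\Pi_kX_{k+1}\Pi_k^T$ lies between $e^{-C\tau_k}X_{k+1}$ and $e^{C\tau_k}X_{k+1}$. Lemma 5(i),(ii) now gives

$$e^{-C(\delta_k^2+\tau_k)}N_k\preceq\Pi_kN_{k+1}\Pi_k^T\preceq e^{C\tau_k}N_k,\tag{11}$$

$$\Pi_kv_{k+1}=v_k-t_kN_kz_k+O(\tau_k\|v_k\|).\tag{12}$$

*(c) The whole interval.* Let $P_i=I$ and $P_{k+1}=P_k\Pi_k$, and put $\hat N_k=P_kN_kP_k^T$, $\hat v_k=P_kv_k$. For $i\le k\le j$ we have $\|P_k-I\|\le C\Omega$ and, by (11),

$$e^{-C\Omega}N_i\preceq\hat N_k\preceq e^{C\Omega}N_i.\tag{13}$$

In particular, $\|N_j-N_i\|\le C\Omega$. It remains to compare the directions of $v_i$ and $v_j$. Multiply all $v_k,e_k,t_k$ by one positive number so that $\max_{i\le k\le j}\|\hat v_k\|=1$.

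Let $a$ be a unit eigenvector of $N_i$ with eigenvalue $h\in[0,1]$, and put $\xi_k=a^T\hat v_k$. We have $|a^TP_kN_kz_k|\le\|a\|_{\hat N_k}\|z_k\|_{N_k}$. So (10), (12) and (13) give

$$|\xi_{k+1}-\xi_k|\le C(\sqrt h\,\delta_k+\tau_k).\tag{14}$$

The vector $\tilde v=P_k^{-T}(v_k-e_k)$ differs from $\hat v_k$ by at most $\zeta=C(\eta+\Omega)$. It satisfies

$$\sqrt h\,|a^T\tilde v|\le\|\tilde v\|_{N_i}\le C\|\tilde v\|_{\hat N_k}=C\|v_k-e_k\|_{N_k}\le C\delta_k.$$

Consequently

$$\sqrt h\,(|\xi_k|-\zeta)_+\le C\delta_k.\tag{15}$$

Define $\Psi(t)=\operatorname{sign}(t)(|t|-\zeta)_+^2$. Its derivative $2(|t|-\zeta)_+$ is 2-Lipschitz. By (14), (15) and $|\xi_k|\le1$,

$$|\Psi(\xi_{k+1})-\Psi(\xi_k)|\le2(|\xi_k|-\zeta)_+|\xi_{k+1}-\xi_k|+|\xi_{k+1}-\xi_k|^2\le C(\delta_k^2+\tau_k).$$

This bound does not involve $h$. We sum it and use the inequality $|t-t'|\le2\zeta+(2|\Psi(t)-\Psi(t')|)^{1/2}$. Letting $a$ run through an orthonormal eigenbasis, we obtain

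$$\|\hat v_k-\hat v_i\|\le C(\eta+\sqrt\Omega),\qquad i\le k\le j.$$

The right side is small and some $\hat v_k$ has norm $1$, so all of them have norm at least $1/2$. Therefore $v_j/\|v_j\|-v_i/\|v_i\|=O(\eta+\sqrt\Omega)$. The lemma follows from (9). ∎

For a sequence $A_i,\dots,A_j$ of numbers or matrices, its $q$-variation is

$$V_q(A)=\max\Big(\sum_l\|A_{k_{l+1}}-A_{k_l}\|^q\Big)^{1/q},$$

where the maximum is over all increasing sequences of indices in $[i,j]$. For $q\le2$ we have $V_2(A)\le V_q(A)$.

**Lemma 7** (Young [13]) *For $1<q<2$ there is a constant $C_q$ such that all finite real sequences $a,a'$ satisfy*

$$\Big|\sum_{k=i+1}^j(a_k-a_i)(a'_k-a'_{k-1})\Big|\le C_qV_2(a)V_q(a').$$

**Lemma 8** *Let $1<q<2$ and $i<j$. Let $V$ be the $q$-variation of $G_i,\dots,G_j$, and write $F_k=F(G_k,B_k)$. Then*

$$F_j+c\sum_{k=i}^{j-1}\delta_k^2\le F_i+CV\big(1+V+\sqrt{\Omega(i,j)}\big).$$

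**Proof** Apply Lemma 3, and then Taylor's formula for $\ln\det$ on the matrices $\succeq mI$. This gives

$$F_{k+1}\le F_k-c\delta_k^2+2\,\mathrm{Tr}\big(Z_{k+1}(G_{k+1}-G_k)\big)+C\|G_{k+1}-G_k\|^2-\ln\frac{\det G_{k+1}}{\det G_k}.$$

The sum of the last two terms over $i\le k<j$ is at most $C(V^2+V)$.

Take any increasing sequence of indices in $[i,j]$ and apply Lemma 6 between consecutive members. Each index belongs to at most two of the resulting intervals, and the squares of the maxima in Lemma 6 add up to at most $V^2$. Hence $V_2(Z)\le C(\sqrt{\Omega(i,j)}+V)$. By Lemma 7, applied entry by entry,

$$\sum_{k=i+1}^j\mathrm{Tr}\big(Z_k(G_k-G_{k-1})\big)\le\mathrm{Tr}\big(Z_i(G_j-G_i)\big)+CV_2(Z)V.$$

The first term on the right is at most $CV$, and the lemma follows. ∎

## 3. The Dennis–Moré Condition for the BFGS Algorithm with Short Steps

For $0\le\beta\le1$ and $\alpha\ge0$ we consider two further assumptions, each for some constant $L$:

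**(H$_\beta$)** $\|G(x)-G(x')\|\le L\|x-x'\|^\beta$ for all $x,x'\in L_0$.

**(H$^*_\alpha$)** $\|G(x)-G(x^*)\|\le L\|x-x^*\|^\alpha$ for all $x\in L_0$.

An exponent $0$ adds nothing to (H). The smoothness assumption in Section 4 of [1] is (H$^*_1$).

**Theorem 1** *Assume (H) and (H$_\beta$), and let $B_0$ be any symmetric positive definite matrix. Suppose that either*

*(i) $\beta>1/2$ and $\{x_k\}$ is an Armijo run, or*

*(ii) $p<2\beta$ and $\{x_k\}$ is a GW run.*

*Then there is a constant $C$, independent of the steplengths, such that*

$$\sup_k\big(\|B_k\|+\|B_k^{-1}\|\big)\le C,\qquad\sum_{k=0}^\infty\frac{\|B_kS_k-y_k\|^2}{\|S_k\|^2}\le C,\qquad\sum_{k=0}^\infty\|S_k\|\le C.\tag{16}$$

*The iterates converge to a point $\bar x$, and (4) holds with $G(\bar x)$ in place of $G(x^*)$. In case (ii), $\bar x=x^*$.*

**Proof** In case (i) we may assume $\beta<1$, since $L_0$ is bounded, and we put $a=1$. In case (ii) we may assume $\beta\le1/2$, since otherwise (i) applies, and we choose $a$ with $\max\{p,\beta\}<a<2\beta$. In both cases $a\le1$ and $q=a/\beta\in(1,2)$.

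Define the nondecreasing integers $l(k)\ge0$ by

$$4^{-l(k)-1}\Delta_0<\Delta_k\le4^{-l(k)}\Delta_0,$$

and write $U_k=\Omega(0,k)$. Fix $J\ge1$ and split $\{0,\dots,J-1\}$ into the maximal intervals $\{i,\dots,j-1\}$ on which $l(k)$ has a constant value $l$. For such an interval, Lemma 1 and the Cauchy–Schwarz inequality give

$$\sum_{k=i}^j\|S_k\|\le C(U_j\Delta_i)^{1/2}\le C2^{-l}U_j^{1/2}.$$

By (H$_\beta$), $\|G_{k'}-G_k\|\le L(\|S_k\|+\dots+\|S_{k'}\|)^\beta$ for $k<k'$. Since $q\beta=a\le1$, the $q$-variation $V$ of $G_i,\dots,G_j$ satisfies

$$V^q\le2L^q\sum_{k=i}^j\|S_k\|^a\le C(j+1)^{1-a}\,2^{-la}\,U_j^{a/2}.$$

In case (i) the factor $(j+1)^{1-a}$ equals $1$. In case (ii), Lemma 2 and $l(j-1)=l$ give $j+1\le C2^{lp/(1-p)}$, so that

$$(j+1)^{1-a}2^{-la}\le C2^{-l(a-p)/(1-p)}.$$

In both cases, therefore, $V\le C2^{-cl}U_j^{\beta/2}$.

Put $\theta=(1+\beta)/2<1$. Adding the inequalities of Lemma 8 over the intervals, we get

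$$F_J+c\sum_{k<J}\delta_k^2\le C+C\sum_{\text{intervals}}2^{-cl}(1+U_j)^\theta.\tag{17}$$

Each value of $l$ occurs at most once in this sum.

We use (17) twice. First, $U_j\le U_J$, so $\sum_{k<J}\delta_k^2\le C(1+U_J)^\theta$. Lemma 4 and the bound $\delta_J^2+\tau_J\le C$ then give

$$U_J\le C(1+U_J)^\theta+C(1+l(J)).$$

Since $\theta<1$, we conclude that $U_J\le C(1+l(J))$. This holds for every $J\ge0$, the case $J=0$ being trivial.

Second, for each interval in (17) we now have $U_j\le U_{j-1}+C\le C(1+l)$. Hence

$$F_J+c\sum_{k<J}\delta_k^2\le C+C\sum_{l\ge0}2^{-cl}(1+l)^\theta\le C.$$

The bound on $F_J$ gives the first part of (16). Then $R_k\succeq cI$ and $\|b_k-z_k\|\le C$, so $\|b_k-z_k\|\le C\delta_k$. This gives the second part. Also $-g_k^TS_k\ge c\|g_k\|\|S_k\|$ for all $k$, so (2) and (6) yield

$$\|S_k\|\le C\frac{\Delta_k-\Delta_{k+1}}{\sqrt{\Delta_k}}\le C\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big).\tag{18}$$

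This gives the third part. Thus $x_k\to\bar x$ and $G_k\to G(\bar x)$, and the second part of (16) implies (4) at $\bar x$. In case (ii), $\bar x=x^*$ by Lemma 2. ∎

Along the Newton flow $\dot x=-G(x)^{-1}g(x)$ the gradient is $e^{-t}g_0$. Part (ii) of the next result says that the BFGS algorithm with short steps follows this flow, whatever $B_0$ is.

**Corollary 1** *Assume (H) and (H$_\beta$) with $\beta>1/2$, and let $\{x_k\}$ be an Armijo run.*

*(i) $x_k\to x^*$ if and only if $\sum\lambda_k=\infty$.*

*(ii) If $\lambda_k\le\bar\lambda\le1$ for all $k$, then*

$$\sup_k\Big\|g_k-g_0\prod_{j<k}(1-\lambda_j)\Big\|\le C\sqrt{\bar\lambda}.$$

**Proof** By (2) and (16), $\sum\lambda_k\|g_k\|^2<\infty$. If $\sum\lambda_k=\infty$, then $\liminf\|g_k\|=0$, and so the decreasing sequence $\Delta_k$ tends to $0$. If $\sum\lambda_k<\infty$, the inequality $\|g_{k+1}\|\ge(1-C\lambda_k)\|g_k\|$ keeps the nonzero vectors $g_k$ away from $0$. This proves (i).

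For (ii), write

$$g_{k+1}=(1-\lambda_k)g_k+(y_k-B_kS_k).$$

The last term has norm at most $C\lambda_k\|b_k-z_k\|$. So the error at index $k$ is at most $C\sum_{j<k}\omega_j\|b_j-z_j\|$, where $\omega_j=\lambda_j\prod_{j<i<k}(1-\lambda_i)$. We have $\sum\omega_j\le1$ and $0\le\omega_j\le\bar\lambda$. The Cauchy–Schwarz inequality and (16) finish the proof. ∎

The other half of (5) follows from Lemma 2 and the trace–determinant argument of [5], in the squared form found in [9].

**Theorem 2** *Assume (H) and (H$^*_\alpha$), and let $p<2\alpha/(1+2\alpha)$. Then every GW run converges to $x^*$ and satisfies (16) and (4).*

**Proof** By Lemma 2 and (6), $x_k\to x^*$ and $\|G_k-G(x^*)\|\le Ck^{-\alpha(1-p)/p}$. These numbers are square summable. Change variables so that $G(x^*)=I$, and put $\psi(B)=\mathrm{Tr}(B)-\ln\det B\ge n$. For a vector $v$ with $t=v^Tu_k>0$ let

$$D_k(v)=t-1-\ln t+\|v-tu_k\|^2/t\ge0.$$

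From (7) and the determinant formula,

$$\psi(B_{k+1})=\psi(B_k)-D_k(b_k)+D_k(z_k).\tag{19}$$

Since $D_k(z_k)\le C\|G_k-I\|^2$, both $\psi(B_k)$ and $\sum D_k(b_k)$ are bounded. Hence $B_k$ and $B_k^{-1}$ are bounded and $\sum\|b_k-u_k\|^2\le C$. Together with (18), this proves (16) and (4). ∎

## 4. Sharpness Analysis

**Theorem 3** *Let $n\ge2$, $0<p<1$, $0<\varepsilon_1<1/2$, $0<\varepsilon_2<1$ and $0<\eta<1$. There is a function $f\in C^2(R^n)$ with $x^*=0$ such that, for all $x,x'\in R^n$,*

$$\|G(x)-I\|\le\eta,\qquad\|G(x)-G(x')\|\le C\|x-x'\|^{p/2},\qquad\|G(x)-I\|\le C\|x\|^{p/(2(1-p))},\tag{20}$$

*and there is a GW run for $f$ with $B_0=I$ for which*

$$\limsup_{k\to\infty}\frac{\|(B_k-G(x^*))S_k\|}{\|S_k\|}=\infty.$$

**Proof** It suffices to treat $n=2$, since half the sum of squares of any further variables can be added to $f$. We first construct points $x_k$ and vectors $g_k=x_k+w_k$, and then a function with these gradients. In this proof the constants depend only on $p$ and on a fixed cutoff function.

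Put

$$h_k=(2\|x_k\|)^{1/(1-p)},\qquad a_k=h_k^{p/2},$$

so that $h_k=2a_k^2\|x_k\|$. Start with $B_0=I$, $w_0=0$ and a sufficiently small $x_0\ne0$. The unit direction $u_k$ is determined by $B_k$ and $g_k$. Let $u_k^\perp$ be a unit vector orthogonal to it. We use two kinds of step.

*Short step:* $x_{k+1}=x_k+h_ku_k$ and $w_{k+1}=\pm h_{k+1}a_{k+1}u_k^\perp$, with the sign chosen below.

*Long step:* $x_{k+1}=x_k-(x_k^Tu_k)u_k$ and $w_{k+1}=0$.

In the orthonormal basis $(-u_k,u_k^\perp)$ write

$$g_k=\gamma\binom1{t_k},\qquad-\frac{y_k}{\|S_k\|}=\kappa\binom1\sigma,\qquad K_k=\begin{pmatrix}0&0\\0&\mu\end{pmatrix},$$

where $\gamma>0$. Then $\tau_k=\kappa\|S_k\|/\gamma$ and

$$B_{k+1}=K_k+\kappa\binom1\sigma(1,\sigma).\tag{21}$$

Let $\Gamma_k$ be the Rayleigh quotient of $B_k$ in the direction orthogonal to $g_k$. By (7), $\Gamma_k=\mu/(1+t_k^2)$. Initially $t_0=0$ and $\Gamma_0=1$.

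The run is divided into phases $\nu=1,2,\dots$. In phase $\nu$ we take short steps until $\Gamma_k\ge\nu+1$ and $u_k$ is not parallel to $x_k$. One long step then ends the phase. We prove by induction that each phase starts with $\Gamma_k\le5/4$, and that throughout phase $\nu$

$$|t_k|\le\frac1{10},\qquad\frac34\le\Gamma_k\le\nu+3,\qquad0<\|x_k\|\le5^{1-\nu}\|x_0\|.\tag{22}$$

These bounds imply $a_k\Gamma_k\le Ca_0$, uniformly in $\nu$. So one choice of $x_0$ meets all the smallness requirements below. Since $\|w_k\|\le2a_k^3\|x_k\|$, they also imply that the angle between $x_k$ and $-u_k$ is at most $\arctan(1/5)$.

*(a) A short step.* The angle bound gives

$$(1-2a_k^2)\|x_k\|\le\|x_{k+1}\|\le\|x_k\|-h_k/2.\tag{23}$$

Thus $\|y_k-S_k\|\le2h_ka_k$. It follows that $\kappa=1+O(a_k)$, $\sigma=O(a_k)$ and

$$\|S_k\|^p=a_k^2\le\tau_k\le3a_k^2.$$

In particular, $y_k^TS_k>0$ and (3) holds.

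The two signs in $w_{k+1}$ give the same $\kappa$. They give values of $\sigma$ that differ by $2h_{k+1}a_{k+1}/(\kappa h_k)\ge a_k$. Choose a sign for which $|t_k-\sigma|\ge a_k/2$. Write $t=t_k$, $\tau=\tau_k$ and

$$e=\frac{t-\sigma}{1-\tau},\qquad t'=t+\tau e=\sigma+e,\qquad Y=\frac{\kappa e}\mu.$$

Then $a_k/2\le|e|\le1/5$. By (21),

$$g_{k+1}=\gamma(1-\tau)\binom1{t'},\qquad B_{k+1}\binom{1-\sigma Y}Y=\kappa\binom1{t'}.\tag{24}$$

Evaluating (21) on $(-t',1)^T$ gives $\Gamma_{k+1}=(\mu+\kappa e^2)/(1+t'^2)$, that is,

$$\Gamma_{k+1}-\Gamma_k=\frac{\kappa e^2-\Gamma_k\tau e(2t+\tau e)}{1+t'^2}.$$

Here $\tau\le6a_k|e|$, and $a_k\Gamma_k$ is small. Therefore

$$\frac{a_k^2}8\le\frac{e^2}2\le\Gamma_{k+1}-\Gamma_k\le1.\tag{25}$$

By (24), $-u_{k+1}$ is a positive multiple of $(1-\sigma Y,Y)^T$. Since $Ye>0$,

$$|t_{k+1}|=\frac{|t'-Y(1+\sigma t')|}{1+Ye}\le|(1-\omega)t+\omega\sigma|,\qquad\omega=\frac{\kappa(1+\sigma t')/\mu-\tau}{1-\tau}.$$

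We have $0\le\omega\le3/2$, because $\tau\mu$ is small and $\mu\ge3/4$. We may also assume $|\sigma|\le1/30$. Hence

$$|t_{k+1}|\le\frac{|1-\omega|}{10}+\frac\omega{30}\le\frac1{10}.$$

*(b) Each phase ends.* Suppose that $\Gamma_k$ stays below $\nu+1$ for infinitely many short steps. Then $\sum a_k^2<\infty$ by (25), so $\|x_k\|$ is bounded away from zero by (23). But then $a_k$ is bounded away from zero too, a contradiction.

At the first index with $\Gamma_k\ge\nu+1$ we have $\Gamma_k\le\nu+2$. If $u_k$ is parallel to $x_k$ there, one more short step is enough. Indeed, $x_{k+1}$ is then parallel to $u_k$, while $u_{k+1}$ is not, because $Y\ne0$. So $\Gamma_k\le\nu+3$ throughout the phase.

*(c) The long step.* Here $0<\|x_{k+1}\|\le\|x_k\|/5$ and $\|S_k\|\ge\|x_k\|/2$. Since $y_k=S_k-w_k$, both $\kappa-1$ and $\sigma$ are $O(a_k^3)$. The vector $g_{k+1}=x_{k+1}$ is orthogonal to $S_k$. So $\tau_k=1$, and (3) holds.

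By (21), $B_{k+1}(-\sigma,1)^T=(0,\mu)^T$, and hence $u_{k+1}$ is parallel to $(-\sigma,1)^T$. Thus $|t_{k+1}|=|\sigma|$ and $\Gamma_{k+1}=\kappa$, which completes the induction. Moreover,

$$\|B_{k+1}u_{k+1}\|=\frac\mu{\sqrt{1+\sigma^2}}\ge\frac{\nu+1}2.\tag{26}$$

*(d) The function.* We have $x_k\to0$, and $\|x_k\|-\|x_{k+1}\|\ge h_k/2$ at every step. So the closed discs with centres $x_k$ and radii $h_k/8$ are disjoint and do not contain $0$. Let $\chi$ be a smooth function, equal to $1$ near $0$ and supported in the open unit disc. Define

$$f(x)=\frac12\|x\|^2+\sum_k\varphi_k(x),\qquad\varphi_k(x)=\chi\Big(\frac{8(x-x_k)}{h_k}\Big)\,w_k^T(x-x_k).$$

The derivatives of $\varphi_k$ of order $r\le3$ are bounded by $Ca_kh_k^{2-r}$. The supports are disjoint and $a_k\to0$, so the series converges in $C^2$. We get $g(x_k)=x_k+w_k$, $g(0)=0$, $G(0)=I$ and $\|G(x)-I\|\le Ca_0\le\eta$.

On the $k$-th disc, $\|G(x)-I\|\le Ca_k\le C\|x\|^{p/(2(1-p))}$, and outside the discs $G=I$. Also

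$$\|\nabla^2\varphi_k(x)-\nabla^2\varphi_k(x')\|\le Ca_k\min\{1,\|x-x'\|/h_k\}\le C\|x-x'\|^{p/2}.$$

For given $x,x'$ the left side is nonzero for at most two $k$. This proves (20).

Every $S_k$ is a positive multiple of $d_k$, and $\tau_k\le1$. By Taylor's formula,

$$f(x_{k+1})-f(x_k)\le\big(1-\tfrac12(1+Ca_0)\tau_k\big)g_k^TS_k\le\varepsilon_1g_k^TS_k$$

when $a_0$ is small. So the sequence is a GW run for $f$, and (26) completes the proof. ∎

**Theorem 4** *Let $n\ge2$, $0<\varepsilon_1<1/2$, $0<\varepsilon_2<1$, $0<p<1$, $\alpha\ge0$ and $0\le\beta\le1$. Consider all GW runs for all functions satisfying (H), (H$_\beta$) and (H$^*_\alpha$). The following are equivalent:*

*(i) $\{B_k\}$ is bounded on every run;*

*(ii) the Dennis–Moré condition (4) holds on every run;*

*(iii) $p<\max\{2\beta,\,2\alpha/(1+2\alpha)\}$.*

**Proof** By Theorems 1 and 2, (iii) implies (i) and (ii). If (iii) fails, then $\beta\le p/2$ and $\alpha\le p/(2(1-p))$. The function of Theorem 3 then satisfies all three assumptions on its bounded level set, and its run violates both (i) and (ii). ∎

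Taking $p$ close to $1$ in Theorem 3 shows that Theorem 1(i) fails for every $\beta<1/2$. At $\beta=1/2$, Theorem 1(ii) covers every $p\in(0,1)$. We have not decided whether (2) alone is enough at this one exponent.

We end by comparing these results with Section 4 of [1]. Formula (16) of that paper replaces $\min\{\gamma_k^2,\gamma_k^{(2-p)/(1-p)}\}$ by $\gamma_k^2$ as $\gamma_k\to0$, which is valid only for $p\le0$.

Theorem 3 of [1] asserts that $\sum\|x_k-x^*\|<\infty$. By Lemma 2 this is true for $p<1/2$. For $p\ge1/2$, take $f(x)=\|x\|^2/2$, $B_0=I$, a small $x_0\ne0$, and $\lambda_k=\|x_k\|^{p/(1-p)}$. This is a GW run with $x_{k+1}=(1-\lambda_k)x_k$. Hence $\|x_k\|$ has exact order $k^{-(1-p)/p}$, and the series diverges.

Theorem 4 of [1] asserts (4) in the case $\alpha=1$, $\beta=0$. By our Theorem 4, it is true exactly for $p<2/3$.

The final conclusion of [1], superlinear convergence when the unit step is tried first, does hold for all $p\in(0,1)$ under (H) and (H$^*_1$), provided $\varepsilon_1<1/2$. To see this, note that $D_k(z_k)\to0$ by Lemma 2, so (19) shows that the averages of $D_k(b_k)$ tend to zero. When $D_k(b_k)$ and $\|x_k-x^*\|$ are small, $d_k$ is the Newton step up to a small relative error. The unit step then satisfies the Wolfe conditions [4], so it is accepted, and it at least halves $\Delta_k$. This happens on a set of indices of density one, and so $\Delta_k$ decays geometrically. The proof of Theorem 2 now gives (4). Hence $\lambda_k=1$ for all large $k$, and the convergence is Q-superlinear by [3].

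## References

[1] Liu Guanghui, Han Jiye and Xu Zhongling, *Global convergence of the variable metric algorithms with a generalized Wolfe linesearch*, J. Math. Res. Exposition, **15**(1995), 499–508.

[2] M.J.D. Powell, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in Nonlinear Programming, SIAM-AMS Proceedings, Vol. IX, R.W. Cottle and C.E. Lemke, eds., American Mathematical Society, Providence, RI, 1976.

[3] J.E. Dennis and J.J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comput., **28**(1974), 549–560.

[4] J.E. Dennis and J.J. Moré, *Quasi-Newton methods, motivation and theory*, SIAM Rev., **19**(1977), 46–89.

[5] R.H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., **26**(1989), 727–739.

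[6] Q. Jin, R. Jiang and A. Mokhtari, *Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search*, arXiv:2404.16731, 2024.

[7] A. Rodomanov, *Global complexity analysis of BFGS*, arXiv:2404.15051, 2024.

[8] J. Yu, W. Gao and L. Luo, *Explicit global convergence rates of BFGS without line search*, arXiv:2509.22508, 2025.

[9] Nguyen Thai An, *Secant acceleration of DC iterations*, arXiv:2612.00895, 2026.

[10] J. Guo and A.S. Lewis, *Rescaling nonsmooth optimization using BFGS and Shor updates*, arXiv:1802.06453, 2018.

[11] A. Rodomanov and Yu. Nesterov, *New results on superlinear convergence of classical quasi-Newton methods*, J. Optim. Theory Appl., **188**(2021), 744–769.

[12] S. Sra, *Positive definite matrices and the S-divergence*, Proc. Amer. Math. Soc., **144**(2016), 2787–2797.

[13] L.C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math., **67**(1936), 251–282.

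[14] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, *On the nonconvergence of the DFP method*, arXiv:2608.21708, 2026.
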